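# The Price of an Optimality Gap in Quadratic Linear Ordering

Claude

*Autonomous unpublished manuscript*

Algorithms for the quadratic linear ordering problem prove bounds by combining linear or semidefinite relaxations with branching. We determine how large such a proof must be when a relative gap $\delta$ is tolerated. We consider maximization over the orderings of $n$ elements under precedence constraints, where the objective is a sum of products of two affine functions that are nonnegative on the feasible orderings. For every fixed $\delta\in[0,1)$, the smallest relaxation that guarantees gap $\delta$ on all such instances has size $(n!)^{1-\sqrt\delta+o(1)}$.

A linear program attains this size, and no semidefinite program has a smaller exponent. The lower bound extends to the total size of the leaf relaxations in an instance-dependent branch-and-bound tree. For this, the tree must have depth at most $n^{1+o(1)}$, its branching decisions must come from a fixed list of polynomial length, and its node relaxations must not depend on the objective. The same results hold for the maximum quadratic assignment problem with nonnegative coefficients.

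*Key words:* quadratic optimization; linear ordering; extended formulations; semidefinite programming; branch and bound

## 1. Introduction

In the quadratic linear ordering problem, a permutation $\pi\in S_n$ is described by binary variables $x_{ij}$ indicating whether $\pi(i)<\pi(j)$, and a quadratic function of these variables is optimized. Buchheim et al. (2010) showed that the polytope $\mathrm{QLO}(n)$ of the linearized problem is a face of a cut polytope. On this basis they built a branch-and-cut algorithm and a semidefinite branch-and-bound algorithm. The second was the faster one on their hard instances.

Their comparison leads to three questions. How large must a relaxation be to guarantee a given gap? How much can semidefinite constraints save over linear ones? How much can branching save?

For the instances and trees described above, we answer all three questions up to lower-order terms in the exponent. A gap of $\delta$ costs

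$$(n!)^{1-\sqrt\delta+o(1)},$$

with or without semidefinite constraints, and with or without branching. Thus accepting a gap of 1% lowers the exponent of complete enumeration from $1$ to $0.9$, and halving the exponent requires a gap of 25%.

Lower bounds for arbitrary linear formulations of the cut polytope are due to Fiorini et al. (2015). Braun et al. (2015) extended them to approximations. Lee et al. (2015) proved the first superpolynomial bounds for arbitrary semidefinite formulations, by transferring lower bounds on the degree of sums of squares. Recently, OpenAI (2026) obtained $2^{\Omega(n)}$ for the matching polytope, and Kothari and Lin (2026) obtained $\exp(\Omega(n/\log^2 n))$ for approximating constraint satisfaction problems; see also arXiv:2612.35578. For ordering constraints on four elements, Kim and Gonçalves (2013) exclude exact algorithms with running time $2^{o(n\log n)}$ under the exponential time hypothesis. We know of no earlier result that determines the constant in the exponent as a function of the gap, for linear or for semidefinite relaxations.

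Our main task is to construct a sum of nonnegative pairwise terms whose maximum is at most about $2\alpha-\alpha^2$, while sums of squares of degree $\alpha m$ in its $m$ variables cannot certify a bound noticeably below 1. Here the degree is that of the functions being squared. The difficulty is that a square contains products involving $2\alpha m$ variables, and hence all variables once $\alpha\ge1/2$. We therefore hide information in relations between variables that such products can barely detect.

Section 2 fixes the model and gives the linear relaxation. The hard objective function is constructed in §3. In §4, we derive the lower bound for semidefinite programming and for branch and bound.

## 2. Polyhedral Results

For $\pi\in S_n$, let $x(\pi)$ be the vector of ordering variables. In the case of quadratic assignment, let $x(\pi)$ be the permutation matrix instead. Let $v(\pi)$ consist of $x(\pi)$ and all products of two of its entries. In the ordering case, the convex hull of these vectors is $\mathrm{QLO}(n)$.

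An *instance* consists of a partial order, which feasible permutations must respect, and an objective

$$F=\sum_k \ell_k(x)\,\ell'_k(x), \tag{1}$$

where the $\ell_k,\ell'_k$ are affine and nonnegative on feasible permutations. For quadratic assignment, the partial order is empty. Every quadratic function with nonnegative coefficients has the form (1). We regard $F$ as an affine function of $v$ and write OPT for its maximum over the feasible permutations.

A *relaxation of size* $r\ge1$ of a set $X\subseteq S_n$ is a set $\mathcal R\supseteq\{v(\pi):\pi\in X\}$ obtained by projecting the solutions of a system of linear equations and one linear matrix inequality of order $r$. It is *linear* if the matrix is diagonal. Its *bound* is the supremum of $F$ over $\mathcal R$ after the variables prescribed by the partial order have been fixed. A relaxation of $S_n$ *guarantees gap* $\delta$ if its bound is at most $\mathrm{OPT}/(1-\delta)$ on every instance.

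**THEOREM 1.** *For fixed $\delta\in[0,1)$, both problems have a linear relaxation of size $(n!)^{1-\sqrt\delta+o(1)}$ that guarantees gap $\delta$.*

PROOF. For $\delta=0$, take all convex combinations of the vectors $v(\pi)$. Otherwise let $B=\lceil\log n\rceil$ and $d=\lceil(1-\sqrt\delta)B\rceil$, so that $1\le d<B$ for large $n$. Divide the positions into $B$ consecutive blocks of length at most $\lceil n/B\rceil$. A *frame* specifies which elements occupy each block. Within a frame, a permutation is a tuple $(\pi_1,\dots,\pi_B)$ of arrangements of the blocks, and each entry of $x(\pi)$ depends on at most one $\pi_b$.

We use a relaxation of the type of Sherali and Adams (1990) in each frame. For every frame and every set of $d+1$ blocks, introduce a nonnegative measure on their joint arrangements. Measures belonging to the same frame must have the same mass and agree on common blocks. The masses of the frames must sum to 1. Each entry of $v$ involves at most two blocks, and we define it by integration. The number of nonnegativity constraints is at most

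$$B^n\,2^B\,(\lceil n/B\rceil!)^{d+1}=(n!)^{1-\sqrt\delta+o(1)}.$$

Fixing the prescribed variables confines all measures to frames and arrangements that respect the partial order. In such a frame, the feasible permutations form a product set. Hence each factor in (1) is a sum of functions of single blocks, and its minimum is the sum of their minima. After shifting constants, all these functions are nonnegative. So $F$ is a sum of nonnegative terms, each involving at most two blocks.

Given a solution of the relaxation, draw a frame according to its mass. Choose $d$ blocks uniformly and sample their arrangements from the normalized measures. Then sample every other block from its conditional distribution given these $d$ blocks. The resulting permutation is feasible. A term has the same expectation as in the relaxation whenever one of its blocks was chosen, and always if it involves only one block. Two given blocks are both missed with probability at most $(1-d/B)^2\le\delta$. Thus OPT is at least $1-\delta$ times the bound. □

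## 3. Hard Instances

A function on a product set has *degree at most* $d$ if it is a sum of functions that each depend on at most $d$ coordinates. Functions may take values in a Euclidean space, and $\|h\|_\infty=\max_z\|h(z)\|$. Linear maps defined on real functions act componentwise on vector-valued ones.

### 3.1. Nearly Independent Coordinates

Let $\mu$ be a distribution on a finite set $Z_1\times\dots\times Z_b$. Write $E_T$ for conditional expectation given $z_T$, as an operator on $L^2(\mu)$. Following Gur et al. (2022), we call $\mu$ an *$\eta$-product* if

$$\|E_{T+i}E_{T+j}-E_T\|\le\eta\quad\text{for all $T$ and all distinct } i,j\notin T.$$

The next lemma builds on their approximate orthogonal decomposition.

**LEMMA 1.** *For all $b$ and $\theta>0$ there is $\eta>0$ with the following property. To every $\eta$-product $\mu$ on $Z_1\times\dots\times Z_b$ one can assign a linear map $U_\mu$ from functions to a Euclidean space not depending on $\mu$, such that*

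(a) *$\|U_\mu g\|^2=\mathbb E_\mu g^2$ for all $g$;*

(b) *$\|(U_\mu-U_{\mu'})g\|^2\le\theta^2\,\mathbb E_\mu g^2$ if $g$ depends only on $z_S$ and $\mu,\mu'$ have the same marginal on $S$.*

PROOF. We first claim that

$$\|E_SE_T-E_{S\cap T}\|\le|S\setminus T|\,|T\setminus S|\,\eta. \tag{2}$$

This is clear if one difference is empty or both are singletons. Otherwise, after taking adjoints if necessary, $|S\setminus T|\ge2$. Choose $i\in S\setminus T$ and write $E_SE_T=E_SE_{T+i}E_T$. Induction, applied first to $E_SE_{T+i}$ and then to $E_{(S\cap T)+i}E_T$, gives (2).

Put $D_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}E_{T'}$, so that $\sum_TD_T=I$. We have $D_TE_S=D_T$ if $T\subseteq S$. Otherwise $D_TE_S=O(\eta)$ by (2), with constants depending only on $b$. Hence $D_T^2=D_T+O(\eta)$.

Let $\mu_T$ be the marginal on $T$, and define

$$Wg=(\sqrt{\mu_T}\,D_Tg)_T\in\bigoplus_T\mathbb R^{Z_T}.$$

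On $L^2(\mu)$ we have $W^*W=\sum_TD_T^2=I+O(\eta)$. So $U_\mu=W(W^*W)^{-1/2}$ is an isometry within $O(\eta)$ of $W$. Suppose that $g$ depends only on $z_S$. The components of $Wg$ with $T\subseteq S$ are determined by $g$ and $\mu_S$, and the others have norm $O(\eta)\|g\|_{L^2(\mu)}$. This proves (b). □

### 3.2. Clique-Free Graphs

The following graphs serve as finite substitutes for the homogeneous clique-free graphs of Henson (1971).

**LEMMA 2.** *For all $b\ge2$ and $\eta>0$ there is a finite graph with independent parts $Z_1,\dots,Z_b$ and no $b$-clique, together with an $\eta$-product $\mu_\Gamma$ for every incomplete graph $\Gamma$ on $[b]$, such that*

(a) *under $\mu_\Gamma$, the vertices $z_i,z_j$ are adjacent exactly when $ij\in\Gamma$;*

(b) *the marginal of $\mu_\Gamma$ on $S$ depends only on the induced graph $\Gamma[S]$.*

PROOF. We prove a stronger statement for all $b\ge1$. Every vertex carries a mark in $\{0,1\}$, and only $b$-cliques with all marks equal to 1 are forbidden. There is an $\eta$-product for every pair $(\Gamma,p)$ with $p\in\{0,1\}^b$, except when $\Gamma$ is complete and $p=\mathbf 1$. It satisfies (a), gives $z_i$ the mark $p_i$, and has a marginal on $S$ determined by $(\Gamma[S],p_S)$. In addition, given any $z_T$ with $i\notin T$, each value of $z_i$ has probability at most $\eta$. The lemma follows by keeping only the vertices with mark 1.

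For $b=1$, take the uniform distribution on many vertices with mark 0. Now let $G'$ be such a graph with $b-1$ parts and a much smaller parameter $\eta'$. Equip $\mathbb F_2^{2N}$ with a nondegenerate alternating form. An *embedding* $\iota$ assigns linearly independent vectors to the pairs $(g,e)\in V(G')\times\{0,1\}$. For $g,g'$ in different parts, we require $\langle\iota(g,e),\iota(g',e')\rangle=1$ exactly when $g$ and $g'$ are adjacent.

For $i<b$, the part $Z_i$ consists of all pairs $(u,p_i)$ of a vector and a mark. Two such vertices in different parts are adjacent if their vectors have product 1. The part $Z_b$ consists of all pairs $(\iota,p_b)$ of an embedding and a mark. Join $(u,p_i)$ to $(\iota,p_b)$ if $u=\iota(g,1)$ for some $g$ in part $i$ of $G'$ with mark $p_ip_b$. A forbidden clique would give a forbidden clique of $G'$, so there is none.

Given $(\Gamma,p)$, let $e_i$ indicate whether $ib\in\Gamma$. Draw $(g_1,\dots,g_{b-1})$ in $G'$ with graph $\Gamma-b$ and marks $p_ip_be_i$; this is not the excluded case. Independently draw a uniform embedding $\iota$. Set

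$$z_i=(\iota(g_i,e_i),p_i)\quad(i<b),\qquad z_b=(\iota,p_b).$$

The marks and adjacencies are as required. If $b\in S$, the claim about the marginal on $S$ follows by induction. If $b\in T$, so do the bound on conditional probabilities and the $\eta$-product inequality, because $z_i$ and $g_i$ determine each other once $\iota$ is known.

If $b\notin S$, the vectors in $z_S$ are linearly independent with products prescribed by $\Gamma[S]$. By Witt's extension theorem, such tuples form a single orbit of the isometry group. So $z_S$ is uniform on this orbit, even given all the $g_i$. If $b\notin T$, the conditional distribution of $z_i$ is invariant under the isometries fixing $z_T$. Each value of $z_i$ contains a vector outside the span of $z_T$, whose orbit grows without bound as $N\to\infty$. Hence the conditional probabilities are $o(1)$.

It remains to check the $\eta$-product inequality for $b\notin T$. Start with the pair $i,b$. Let $\varphi=\varphi(z_T,z_i)$ satisfy $E_T\varphi=0$. Resample $g_i$ given $g_T$, obtaining $g_i'$ and $z_i'$. Then

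$$\|E_{T+b}\varphi\|^2=\mathbb E\,\varphi(z_T,z_i)\varphi(z_T,z_i').$$

The event $g_i=g_i'$ contributes at most $\eta'\|\varphi\|^2$.

When the vectors of an embedding are chosen one at a time, a vector with $c$ prescribed products has $2^{2N-c}-O(1)$ possible values. Thus all partial embeddings with a given domain have the same number of extensions, up to a factor $1+o(1)$. Consequently, if $g_i\ne g_i'$, the distribution of $z_i'$ given $(z_T,z_i)$ is within $o(1)$ in total variation of its distribution given $z_T$. This holds uniformly, and also with $z_i,z_i'$ exchanged. Using $2|\varphi\varphi'|\le\varphi^2+\varphi'^2$, we see that this case contributes $o(1)\|\varphi\|^2$. Therefore

$$\|E_{T+b}E_{T+i}-E_T\|^2\le\eta'+o(1).$$

Finally, let $i,j<b$. The operator $E_{T+i}E_{T+j}=E_{T+i}(E_{T+i+b}E_{T+j+b})E_{T+j}$ is within $\eta'$ of $E_{T+i}E_{T+b}E_{T+j}$, which is within $\sqrt{\eta'+o(1)}$ of $E_T$. Choose $\eta'$ small and then $N$ large. □

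### 3.3. Linear Constraints

We also need a system of equations that is far from satisfiable but looks satisfiable in low degree. The argument is that of Grigoriev (2001), Schoenebeck (2008), and Tulsiani (2009). We include it because the order of the constants matters.

**LEMMA 3.** *Let $1/\varepsilon\ge2$ and $k$ be positive integers, and put $\gamma=2^{-1-8/\varepsilon}$. There are an integer $R$ and a finite field $\mathbb F$ of characteristic 2 such that the following holds for all large $m$. There are $m$ constraints on $w\in\mathbb F^m$, each with $R$ slots and with every variable filling $R$ slots, such that*

(a) *every set $J$ of at most $\gamma m/R$ constraints contains at least $(1-\varepsilon/4)R|J|$ distinct variables;*

(b) *if each variable is given a list of at most $2^k$ values, then at most $\varepsilon m$ constraints have a satisfying tuple with at least $2\varepsilon R$ entries in the lists.*

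*Moreover, for $D=\varepsilon\gamma m/8$, there is a linear functional $\Lambda_0$ with $\Lambda_0(1)=1$ and $|\Lambda_0(g)|\le|\mathbb F|^m\|g\|_\infty$ such that*

(c) *$\Lambda_0(g^2)\ge0$ whenever $g$ has degree at most $D/2$;*

(d) *multiplying $g$ by the indicator of a constraint does not change $\Lambda_0(g)$, provided that $g$ and the constraint together involve at most $D$ variables.*

PROOF. For each of the $R$ slot numbers, assign variables to constraints by an independent random permutation. Fix $J$ and let $\xi=R|J|/m\le\gamma$. When the slots of $J$ are exposed in turn, each repeats an earlier variable with probability at most $2\xi$. So the probability that (a) fails for some set of this size is at most

$$\bigl[(eR/\xi)\,2^R(2\xi)^{\varepsilon R/4}\bigr]^{|J|}\le\bigl[2eR\,(2\gamma)^{\varepsilon R/8-1}\bigr]^{|J|}.$$

For large $R$, the sum over all sizes is less than 1. Fix such an assignment, with $\varepsilon R$ integral and $R\ge2^{k+2}/\varepsilon^2$.

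Let $\mathcal C\subseteq\mathbb F^R$ be a Reed–Solomon code of dimension $\varepsilon R$. Constraint $j$ requires its slots to form a word of $c_j+\mathcal C$, where the $c_j$ are independent and uniform. For given lists, a constraint has a tuple as in (b) with probability at most

$$2^R|\mathbb F|^{\varepsilon R}(2^k/|\mathbb F|)^{2\varepsilon R}\le|\mathbb F|^{-\varepsilon R/2},$$

if $\mathbb F$ is large. Hence (b) fails with probability at most $|\mathbb F|^{2^km}2^m|\mathbb F|^{-\varepsilon^2Rm/2}<1$. Fix suitable $c_j$.

For $u=(u_j)_j$ with $u_j\in\mathcal C^\perp$, let $|u|$ count the nonzero $u_j$. Let $\partial u\in\mathbb F^m$ be obtained by adding the entries that belong to the same variable. Every nonzero $u_j$ has more than $\varepsilon R$ nonzero entries. If $|u|\le\gamma m/R$, then by (a) at most $\varepsilon R|u|/2$ slots of the constraints involved contain a repeated variable. Thus

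$$\operatorname{weight}(\partial u)\ge\varepsilon R|u|/2. \tag{3}$$

Call $a\in\mathbb F^m$ *derivable* if $a=\partial u$ with $|u|\le\gamma m/(2R)$. By (3), this $u$ is unique. For the character $\chi_a(w)=(-1)^{\operatorname{tr}(a\cdot w)}$, put $\Lambda_0(\chi_a)=(-1)^{\operatorname{tr}\sum_ju_j\cdot c_j}$ if $a$ is derivable, and 0 otherwise. The normalization and the norm bound are immediate.

If a derivable $a$ has weight at most $D$, then (3) gives $|u|\le\gamma m/(4R)$. It follows that

$$\Lambda_0(\chi_{a+a'})=\Lambda_0(\chi_a)\Lambda_0(\chi_{a'})$$

whenever $a$ is derivable and $a,a',a+a'$ have weight at most $D$. Among vectors of weight at most $D/2$, having a derivable sum is therefore an equivalence relation. The matrix $(\Lambda_0(\chi_{a+a'}))$ has one positive semidefinite block of rank one for each class, which proves (c). The indicator of constraint $j$ is the average of $\Lambda_0(\chi_{\partial u})\chi_{\partial u}$ over all $u$ supported on $j$. So the same identity proves (d). □

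### 3.4. The Objective Function

**THEOREM 2.** *Let $0<\alpha<1$ and $\varepsilon>0$. There are constants $s$ and $C$ such that, for all large $m$, some function $V:[s]^m\to[0,1]$ and some linear functional $\Lambda$ satisfy the following.*

(a) *$V$ is an average of 0–1 functions of at most two coordinates, and $\max V\le2\alpha-\alpha^2+\varepsilon$.*

(b) *$\Lambda(1)=\Lambda(V)=1$, and $|\Lambda(g)|\le C^m\|g\|_\infty$ for all $g$.*

(c) *$\Lambda(\|h\|^2)\ge-2^{-m}\|h\|_\infty^2$ for every vector-valued $h$ of degree at most $\alpha m$.*

PROOF. It suffices to prove (a) with $9\varepsilon$ in place of $\varepsilon$. We may assume that $1/\varepsilon$ is an integer and $\alpha+4\varepsilon<1$. Let $\gamma$ be as in Lemma 3, and choose

$$\zeta=\varepsilon^2\gamma/100,\qquad k>1/(\varepsilon^2\zeta),\qquad\kappa=\lfloor(\alpha+\varepsilon)k\rfloor.$$

Take the system from Lemma 3 and call its variables *secrets*. Each secret has $k$ *holders*. Each constraint has $K=Rk$ *seats*, one for every slot and every holder of the secret in that slot. Put $d=\lfloor(\alpha+3\varepsilon)K\rfloor$, and note that $d\ge2$.

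*Step 1: Placing the holders.* For each $u\in[k]$, assign the $u$th holders of the $m$ secrets to the $m$ coordinates by an independent random permutation. A seat is placed with its holder.

Let $S$ be a set of at most $\alpha m$ coordinates. Call a secret *heavy* if more than $\kappa$ of its holders lie in $S$. By the inequality of Hoeffding (1963), which also covers sampling without replacement, $\lceil\zeta m\rceil$ given secrets are all heavy with probability at most $\exp(-2\varepsilon^2k\zeta m)<4^{-m}$. We can therefore fix the placement so that every such $S$ has at most $\zeta m$ heavy secrets.

Call a constraint *heavy* if more than $\varepsilon R$ of its slots contain heavy secrets, and *light* otherwise. A light constraint has at most $d$ seats in $S$. A set $J$ of at most $\gamma m/R$ heavy constraints satisfies

$$(1-\varepsilon/4)R|J|\le\zeta m+(1-\varepsilon)R|J|$$

by Lemma 3(a). Since $2\zeta/\varepsilon<\gamma/2$, there are at most $2\zeta m/(\varepsilon R)$ heavy constraints in all.

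*Step 2: Sharing the secrets.* We use a nonlinear version of the replicated scheme of Ito et al. (1987). To share a value $w\in\mathbb F$, draw one *piece* in $\mathbb F^N\times\mathbb F^N\times\mathbb F$ for each $\kappa$-subset of the holders. The pieces are uniform subject to the condition that their sum $(\sigma,\sigma',\tau)$ satisfies $\tau+\sigma\cdot\sigma'=w$. The *share* of a holder consists of the pieces of all subsets not containing that holder. Any $\kappa$ holders miss a piece, whereas any $\kappa+1$ holders have all pieces.

Every proper subfamily of the pieces is uniform and independent. Given all pieces but two, conditional expectation from one of these two to the other is a convolution. Its nontrivial Fourier coefficients are those of the uniform distribution on $\{\tau+\sigma\cdot\sigma'=w\}$ up to sign, and they have modulus $0$ or $|\mathbb F|^{-N}$. So the pieces form an $|\mathbb F|^{-N}$-product. We choose $N$ in Step 5.

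*Step 3: Definition of $V$.* Call a graph $H$ on $[K]$ *dense* if it has more than $\binom K2-\binom{K-d}2$ edges. Its treewidth then exceeds $d$. By Seymour and Thomas (1993), it has a bramble $\mathcal B_H$ that cannot be covered by $d$ vertices. That is, $\mathcal B_H$ is a family of connected vertex sets, any two of which intersect or are joined by an edge, and every set of at most $d$ vertices misses some member. By connectivity, any two distinct members are in fact joined by an edge. As in Marx (2010), these connected sets will act as single variables.

For each dense $H$, take a graph from Lemma 2 with parts indexed by $\mathcal B_H$. Its parameter $\eta$ is also chosen in Step 5.

A word of $K$ shares is *valid* for constraint $j$ if it can appear in the seats of $j$ when an assignment satisfying $j$ is shared. A word is *far* if it agrees with each valid word in at most $d$ seats. Introduce a *test* $(j,H,\omega)$ for every constraint $j$, every dense $H$, and every word $\omega$ that is far for $j$.

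The value of a coordinate specifies the following data:

- a share for each holder placed there;
- for each seat $u$ placed there, each test $(j,H,\omega)$ of its constraint, and each $B\in\mathcal B_H$ containing $u$, a vertex of part $B$.

The amount of data is independent of $m$, so we may use a common alphabet $[s]$, duplicating symbols if necessary.

A seat $u$ is *active* in the test $(j,H,\omega)$ if its share equals $\omega_u$. Two seats $u,v$ of a constraint are *compatible* if the following holds in every test in which both are active. For all $B\ni u$ and $B'\ni v$, the vertex stored by $u$ for $B$ and the vertex stored by $v$ for $B'$ are equal if $B=B'$ and adjacent otherwise. Let $V$ be the fraction of compatible pairs among the $m\binom K2$ pairs.

To prove (a), fix all coordinates. For each secret, list the values that have a sharing agreeing with more than $\kappa$ of the stored shares. The set of agreeing holders determines the value, so the list has at most $2^k$ entries. Suppose that the stored word of a constraint is not far. Then it agrees with a valid word in more than $(\alpha+3\varepsilon)K$ seats, so at least $2\varepsilon R$ slots each have more than $\kappa$ agreements. By Lemma 3(b), this happens for at most $\varepsilon m$ constraints.

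Now suppose that the stored word $\omega$ of constraint $j$ is far and that its graph $H$ of compatible pairs is dense. All seats are active in the test $(j,H,\omega)$. By connectivity, all seats of a set $B\in\mathcal B_H$ store the same vertex for $B$. These vertices are pairwise adjacent, contradicting Lemma 2. Therefore

$$\max V\le\varepsilon+1-\binom{K-d}2\Big/\binom K2\le\varepsilon+1-(1-\alpha-4\varepsilon)^2\le2\alpha-\alpha^2+9\varepsilon.$$

*Step 4: Definition of $\Lambda$.* A *pattern* $\Gamma$ consists of a graph $\Gamma_{jH}$ on $\mathcal B_H$ for every $j$ and every dense $H$. Let $\Gamma^*$ be the pattern in which all graphs are complete. Call $(w,\Gamma)$ *admissible* if all graphs $\Gamma_{jH}$ of constraints violated by $w$ are incomplete.

An admissible pair defines a random point of $[s]^m$. First share the entries of $w$ independently. For each test $c=(j,H,\omega)$, obtain $\Gamma_c$ from $\Gamma_{jH}$ by keeping only the edges between sets that contain an active seat. This graph is incomplete. If $w$ violates $j$, this follows from admissibility. Otherwise the word of $j$ is valid, so at most $d$ seats are active. Now sample from $\mu_{\Gamma_c}$, independently for all tests. Active seats store the sampled vertices, and inactive seats store fixed default vertices. Write $\mathbb E_{w,\Gamma}$ for the resulting expectation.

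Define a signed weight $\nu_w(\Gamma)$ as a product with one factor for each pair $(j,H)$.

- If $w$ satisfies $j$, the factor is 1 for complete $\Gamma_{jH}$ and 0 otherwise.
- If $w$ violates $j$, the factor is 0 for complete $\Gamma_{jH}$ and $(-1)^{t+1}$ if $t\ge1$ edges are missing.

Only admissible pairs have nonzero weight. Pairing graphs that differ in one edge gives the following rule in both cases.

> **Completion rule.** If a function of $\Gamma_{jH}$ does not depend on some edge, then its weighted sum equals its value at the complete graph.

Set

$$\Lambda_1(\varphi)=\Lambda_0\Bigl(w\mapsto\sum_\Gamma\nu_w(\Gamma)\varphi(w,\Gamma)\Bigr),\qquad\Lambda(g)=\Lambda_1(\mathbb E_{w,\Gamma}\,g).$$

Then $|\Lambda_1(\varphi)|$ is at most $C^m$ times the maximum of $|\varphi|$ on admissible pairs, where

$$C=|\mathbb F|\prod_H2^{\binom{|\mathcal B_H|}2}.$$

This constant depends neither on $N$ nor on the graphs from Lemma 2.

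The completion rule gives $\Lambda(1)=1$. Fix the shares and two seats $u,v$ of constraint $j$. By Lemma 2(a), their compatibility is determined by those edges of the graphs $\Gamma_{jH}$ that join sets meeting $\{u,v\}$. It holds when all these edges are present. Every bramble has a member missing $\{u,v\}$, so the completion rule applies to each $H$. Hence $\Lambda(V)=1$, which proves (b).

*Step 5: Positivity.* Put $\beta=1/(16C)$ and choose $\theta_1>0$ with $4\theta_1^\zeta\le\beta$. Take $N$ so large that Lemma 1 applies to the sharing distributions with parameter $\theta_1$. The number of tests is now at most $C'm$ for a constant $C'$. Choose $\theta_2>0$ with

$$(1+\theta_2)^{C'}\le2,\qquad2^{C'}\theta_2^{\zeta/R}\le\beta.$$

Finally, choose the graphs from Lemma 2 so that Lemma 1 applies to their distributions with parameter $\theta_2$.

Let $h$ have degree at most $\alpha m$ and $\|h\|_\infty\le1$. The orthogonal decomposition for the uniform measure gives $h=\sum_{|S|\le\alpha m}h_S$, where $h_S$ depends only on $S$. Each $h_S$ is an alternating sum of conditional averages of $h$, so $\|h_S\|_\infty\le2^m$.

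For admissible $(w,\Gamma)$, regard $h$ as a function of the pieces and the test samples. For fixed pieces, apply the map $U_{\Gamma_c}$ of Lemma 1 to the sample of every test $c$. Then apply the map $U_{w_t}$ to the pieces of every secret $t$. The result $\Phi h(w,\Gamma)$ lies in a fixed tensor product of Euclidean spaces, and

$$\|\Phi h(w,\Gamma)\|^2=\mathbb E_{w,\Gamma}\|h\|^2. \tag{4}$$

We approximate each $\Phi h_S$ by two expansions.

First consider a test $c=(j,H,\omega)$ of a light constraint. Let $\bar\Gamma_c$ keep only the edges of $\Gamma_{jH}$ between sets that contain an active seat in $S$. This graph is incomplete. The function $h_S$ sees only the vertices of these sets, and on them $\Gamma_c$ and $\bar\Gamma_c$ agree. Write

$$U_{\Gamma_c}=U_{\bar\Gamma_c}+(U_{\Gamma_c}-U_{\bar\Gamma_c})$$

for all these tests and expand. Applying Lemma 1 one factor at a time shows that a term with $t$ differences has norm at most $\theta_2^t\|h_S\|_\infty$. Discard the terms with $t>\zeta m/R$. Their norms sum to at most $\beta^m\|h_S\|_\infty$, and those of the retained terms sum to at most $2^m\|h_S\|_\infty$.

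For a retained term, call a constraint *open* if it is heavy or one of its tests contributes a difference. Define the term for all pieces and patterns, giving it the value 0 whenever some $\Gamma_c$ of an open constraint is complete. The norm bound remains valid, and nothing changes on outcomes that can occur for admissible pairs.

Now consider a secret $t$ that is not heavy and lies in no open constraint. The term depends on its pieces only through the shares held in $S$, and these miss a piece. For all such secrets, write $U_{w_t}=U_0+(U_{w_t}-U_0)$ and expand again. Discard the terms with more than $\zeta m$ differences. The additional error is at most $4^m\theta_1^{\zeta m}\|h_S\|_\infty\le\beta^m\|h_S\|_\infty$.

Let $\Psi$ be the sum of all remaining terms, over all $S$. On admissible pairs, $\|\Phi h-\Psi\|\le2(4\beta)^m$ and $\|\Phi h\|\le1$. With (4), we obtain for large $m$

$$\bigl|\Lambda(\|h\|^2)-\Lambda_1(\|\Psi\|^2)\bigr|\le6(4C\beta)^m\le2^{-m}. \tag{5}$$

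Every term of $\Psi$ has two properties.

1. It depends on $w$ only through the heavy secrets, the secrets of open constraints, and the secrets contributing a difference. Together these number at most $3\zeta m+2\zeta m/\varepsilon\le D/2$.
2. If $j$ is not open, then for every $H$ there is a set $B\in\mathcal B_H$ such that the term depends on no edge of $\Gamma_{jH}$ at $B$. Any $B$ without a seat in $S$ will do.

Let $\varphi$ be the inner product of two terms, possibly arising from different sets $S$. Suppose that $j$ is open in neither. For each $H$, property 2 supplies one set for each term, and $\varphi$ does not depend on an edge incident to both sets. By the completion rule, we may replace all graphs of $j$ by complete graphs.

After these replacements, $\sum_\Gamma\nu_w(\Gamma)\varphi(w,\Gamma)$ depends on a set of at most $D$ secrets that includes those of all open constraints. It equals $\varphi(w,\Gamma^*)$ whenever $w$ satisfies the open constraints. Repeated use of Lemma 3(d) gives $\Lambda_1(\varphi)=\Lambda_0(\varphi(\cdot,\Gamma^*))$. Summing over all pairs of terms and using Lemma 3(c), we find

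$$\Lambda_1(\|\Psi\|^2)=\Lambda_0(\|\Psi(\cdot,\Gamma^*)\|^2)\ge0.$$

Together with (5), this proves (c). □

## 4. Limits of Solution Methods

### 4.1. Semidefinite Programming

Following the strategy of Lee et al. (2015), we compose $V$ with lookup tables and turn a small semidefinite factorization into an approximate sum of squares of low degree. We need a version that loses no constant factor in the exponent and does not depend on the order of the matrices.

Let $\|\cdot\|_p$ denote the Schatten norm. Fix $1<p\le2$ and a positive integer $q$, and put $\lambda=((p-1)q)^{1/p}$. All expectations below are uniform. We use two published inequalities.

- Ando (1988): for positive semidefinite $X,Y$, for $0<\theta\le1$, and for every unitarily invariant norm, $\|X^\theta-Y^\theta\|\le\|\,|X-Y|^\theta\|$.
- Chen and Tropp (2014): let $\operatorname{Ent}(G)=\mathbb E\operatorname{tr}G^p-\operatorname{tr}(\mathbb EG)^p$. If $G\succeq0$ is a function of independent variables $a,a'$, then $\operatorname{Ent}(G)\le\mathbb E\operatorname{Ent}(G\mid a)+\mathbb E\operatorname{Ent}(G\mid a')$.

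The second inequality can be rearranged as

$$\operatorname{Ent}(\mathbb E[G\mid a])+\operatorname{Ent}(\mathbb E[G\mid a'])\le\operatorname{Ent}(G). \tag{6}$$

For $z\in[s]$, let $J_z=(e_0+\lambda^{-1/2}e_z)\otimes I$, where $e_0,\dots,e_s$ is the standard basis of $\mathbb R^{s+1}$.

**LEMMA 4.** *Let $G(a)\succeq0$ for $a\in[s]^q$. There are matrices $G_1,\dots,G_q\succeq0$ with*

$$J_z^\top G_tJ_z=\mathbb E[G(a)\mid a_t=z],\qquad\mathbb E_t\|G_t\|_p^p\le(1+s)^p\,\mathbb E_a\|G(a)\|_p^p.$$

PROOF. For $u,v\ge0$, we have

$$u^p-v^p-pv^{p-1}(u-v)\ge(p-1)(u^{p/2}-v^{p/2})^2.$$

Indeed, the difference is $(2-p)u^p+2(p-1)(uv)^{p/2}-puv^{p-1}$, which is nonnegative by the weighted arithmetic–geometric mean inequality. Apply this to all pairs of eigenvalues of $X,Y\succeq0$, weighted by the squared inner products of their eigenvectors. Together with Ando's inequality for $\theta=1/p$, this gives

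$$\operatorname{tr}\bigl[X^p-Y^p-pY^{p-1}(X-Y)\bigr]\ge(p-1)\|X^{p/2}-Y^{p/2}\|_2^2\ge(p-1)\|X^{1/2}-Y^{1/2}\|_{2p}^{2p}.$$

Take $Y=\mathbb EG$ and $X=\mathbb E[G\mid a_t=z]$. Write $H_{tz}=X^{1/2}-Y^{1/2}$ and $M^p=\mathbb E\|G\|_p^p$. Averaging over $z$ removes the linear term. By repeated use of (6),

$$\mathbb E_{t,z}\|H_{tz}^2\|_p^p\le\frac1{(p-1)q}\sum_t\operatorname{Ent}(\mathbb E[G\mid a_t])\le(M/\lambda)^p.$$

Set $G_t=B_t^\top B_t$ with $B_t=[\,Y^{1/2},\sqrt\lambda H_{t1},\dots,\sqrt\lambda H_{ts}\,]$. Then $B_tJ_z=X^{1/2}$, which proves the identity. Moreover,

$$\|G_t\|_p=\|B_tB_t^\top\|_p\le M+\lambda\sum_z\|H_{tz}^2\|_p.$$

The last term has $L^p$ norm at most $sM$ as a function of $t$, which proves the inequality. □

A *table* $A=(A_1,\dots,A_m)$ consists of maps $A_i:[q]\to[s]$. For $t\in[q]^m$, write $A(t)=(A_i(t_i))_i$.

**LEMMA 5.** *Let $X_0\subseteq[q]^m$ have density $\rho>0$. Suppose that $f(A(t))=\operatorname{tr}(P_tQ_A)$ for all $t\in X_0$ and all tables $A$, where $P_t,Q_A\succeq0$. Then $f=\|\sum_{S\subseteq[m]}h_S\|^2$, where $h_S$ depends only on the coordinates in $S$ and*

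$$\|h_S\|_\infty^2\le\lambda^{-|S|}\,\frac{(1+s)^m}{\rho}\,\max_t\|P_t\|_{p/(p-1)}\,\max_A\|Q_A\|_p.$$

PROOF. Apply Lemma 4 to $Q_A$ as a function of $A_1$, with the other maps fixed. Apply it to the resulting matrices as functions of $A_2$, and so on. We obtain matrices $G_t\succeq0$ for $t\in[q]^m$ such that $\mathbb E_t\|G_t\|_p\le(1+s)^m\max_A\|Q_A\|_p$.

Write $G_t=B_t^\top B_t$, with column blocks $B_{t,\sigma}$ indexed by $\sigma\in\{0,\dots,s\}^m$. Let $z^S$ agree with $z$ on $S$ and be zero elsewhere. The identities in Lemma 4 combine to

$$\mathbb E[Q_A\mid A(t)=z]=N^\top N,\qquad N=\sum_S\lambda^{-|S|/2}B_{t,z^S}.$$

Using the Frobenius norm, define

$$h_S(z)=\lambda^{-|S|/2}\,|X_0|^{-1/2}\,\bigl(B_{t,z^S}P_t^{1/2}\bigr)_{t\in X_0}.$$

Then $\|\sum_Sh_S(z)\|^2=f(z)$. The matrix $B_{t,z^S}^\top B_{t,z^S}$ is a diagonal block of $G_t$, so its Schatten norm is at most $\|G_t\|_p$. The bound follows from Hölder's inequality, since averaging over $X_0$ costs at most a factor $1/\rho$. □

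### 4.2. Branch and Bound

A *library* is a collection of pairs $(X,\mathcal R)$, fixed for each $n$, in which $\mathcal R$ is a relaxation of $X\subseteq S_n$. A *$\delta$-certificate* for an instance is a subcollection with two properties:

- every feasible permutation lies in exactly one of its sets $X$;
- each of its relaxations has bound at most $\mathrm{OPT}/(1-\delta)$.

Its *total size* is the sum of the sizes of its relaxations. The choice of the subcollection may depend on the instance in any way.

**THEOREM 3.** *Fix $\delta\in[0,1)$. For either problem and any libraries with at most $\exp(n^{1+o(1)})$ members, there are instances on which every $\delta$-certificate has total size at least $(n!)^{1-\sqrt\delta-o(1)}$. For linear ordering, the partial order is a single chain on $o(n)$ elements. For quadratic assignment, all coefficients are nonnegative.*

PROOF. Fix $0<\alpha'<\alpha<1-\sqrt\delta$. Since $2\alpha-\alpha^2<1-\delta$, we can choose $\varepsilon>0$ with

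$$2\alpha-\alpha^2+\varepsilon\le(1-\delta)(1-\varepsilon).$$

For linear ordering, let $q=\lfloor n/\log n\rfloor$ and $m=n-q+1$. Prescribe the order of $q-1$ elements. They divide the line into $q$ cells, and we let $t_i$ be the cell containing the $i$th remaining element. On feasible permutations, the indicator of each value of $t_i$ is an affine function of the ordering variables. Put $X_0=[q]^m$, and fix one feasible permutation $\pi_t$ for every $t\in X_0$.

For quadratic assignment, let $q=m=n$ and $t_i=\pi(i)$, and let $X_0$ be the set of permutations. In both cases, $X_0$ has density at least $e^{-n}$.

Take $V$ and $\Lambda$ from Theorem 2. Each table $A$ defines an objective $F_A=V(A(t))$. It is a nonnegative combination of products of two of the above indicators, so it has the form (1). It also satisfies $\mathrm{OPT}/(1-\delta)\le1-\varepsilon$. Suppose, for arbitrarily large $n$, that every $F_A$ has a $\delta$-certificate of total size at most $T=n^{\alpha'n}$. Fix one certificate for each $A$, and put $f=1-\varepsilon-V$, so that $0\le f\le1$.

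Consider a library member $(X,\mathcal R)$ of size $r$, with the chain variables fixed. If the certificate of $A$ uses this member, then $1-\varepsilon-F_A$ is nonnegative on $\mathcal R$. Restrict the matrix inequality to the smallest face of the semidefinite cone containing its feasible values. It then becomes strictly feasible, so semidefinite duality gives

$$f(A(t))=\operatorname{tr}(P_tQ_A)\qquad(\pi_t\in X)$$

with positive semidefinite matrices of order at most $r+1$; compare Gouveia et al. (2013).

We rescale these matrices, in the spirit of Briët et al. (2015). Restrict them to the span of the ranges of the $Q_A$. Choose a matrix of maximum determinant in the convex hull of the $Q_A$, and transform it into $I$ by a congruence, applying the inverse transformation to the $P_t$. First-order optimality gives $\operatorname{tr}Q_A\le r+1$. Since $I$ is a convex combination of the $Q_A$ and $f\le1$, we also have $\operatorname{tr}P_t\le1$.

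Now form block-diagonal matrices $\hat P_t,\hat Q_A$ with one block for each member of the library $\mathcal L$. The block of $\hat P_t$ is zero unless $\pi_t\in X$. The block of $\hat Q_A$ is zero unless the certificate of $A$ uses the member. Exactly one member of that certificate contains $\pi_t$, so

$$f(A(t))=\operatorname{tr}(\hat P_t\hat Q_A),\qquad\|\hat Q_A\|_p\le2T,\qquad\|\hat P_t\|_{p/(p-1)}\le|\mathcal L|^{(p-1)/p}.$$

Write $|\mathcal L|\le e^{nL}$ with $\log n\le L=n^{o(1)}$, and choose $p=1+1/L$. Then $\lambda=n^{1-o(1)}$ and $|\mathcal L|^{(p-1)/p}\le e^n$. Lemma 5 gives $f=\|h+h'\|^2$, where $h$ collects the terms with $|S|\le\alpha m$ and

$$\|h'\|_\infty^2\le2^{O(n)}\,T\,\lambda^{-\alpha m}=n^{-(\alpha-\alpha'-o(1))n}.$$

For large $n$, it follows that $\|h\|_\infty\le2$ and $|f-\|h\|^2|\le3\|h'\|_\infty$. By Theorem 2,

$$-\varepsilon=\Lambda(f)\ge-4\cdot2^{-m}-3C^m\|h'\|_\infty=-o(1),$$

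a contradiction. Letting $\alpha'$ tend to $1-\sqrt\delta$ completes the proof. □

A single relaxation is a library with one member. Theorems 1 and 3 therefore give our main result.

**THEOREM 4.** *For fixed $\delta\in[0,1)$ and the instances defined in §2, the minimum size of a relaxation that guarantees gap $\delta$ is $(n!)^{1-\sqrt\delta+o(1)}$. This holds for linear and for semidefinite relaxations of both problems.*

To apply Theorem 3 to branch and bound, suppose that each branching partitions the current set of permutations, using decisions from a fixed list of $n^{O(1)}$ possibilities. Suppose also that the relaxation at a node is determined by the decisions leading to it. All possible nodes of depth at most $n^{1+o(1)}$ then form a library of the permitted size, and the leaves of a finished tree form a certificate. The depth limit leaves room for complete enumeration, which needs only $O(n\log n)$ comparisons along each path.

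In particular, node relaxations of polynomial size require $(n!)^{1-\sqrt\delta-o(1)}$ leaves in such a tree, however the branching variables are selected. This applies to both relaxations of Buchheim et al. (2010), because all cycle inequalities follow from the polynomially many triangle inequalities of the complete graph.

For $\delta=0$, the chain can be replaced by a large linear penalty, so the lower bound holds for the exact quadratic linear ordering problem with arbitrary coefficients and no side constraints. For $\delta>0$, the chain is what makes the factors in (1) nonnegative. We claim no such trade-off for unconstrained ordering instances with nonnegative coefficients, or for the special objectives of crossing minimization. Theorem 3 also does not cover unrestricted objective-dependent cutting planes.
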